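\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xn}{\overline{X}_n}

\begin{document}

\title{\bf Limits to the Improvement of Likelihood Ratio Bounds for Order Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood ratio method of X.~Chen bounds the probability that a sum of random vectors or matrices lies below, or above, a threshold in a partial order. We study how much such bounds can be improved. Let $e^{-\I}$ be the bound on a lower tail given by the best exponential tilt. For every infinitely divisible positive semidefinite $p\times p$ matrix and every threshold, we prove that the true probability is at least $\exp(-(\sqrt{\I}+\sqrt{2p})^2)$. We construct examples that attain this exponent as $p\to\infty$, for each finite limiting value of $\I/p$. For the mean of $n$ i.i.d.\ positive semidefinite matrices with an arbitrary distribution, the same bound holds with $2p+5$ in place of $2p$, once the threshold and $\I$ are multiplied by an explicit factor. When $p/n\to\gamma\in(0,1)$ this factor tends to $(1+\sqrt\gamma)^2$, and no smaller enlargement of the threshold suffices. These lower bounds assume no moments, and they hold for any proper cone in $\R^d$ with $d$ in place of $p$. For upper tails of i.i.d.\ summands of rank at most one, at a positive definite threshold that is the mean of an upward tilt, the likelihood ratio bound can always be multiplied by $2e^{-p/160}$. It cannot in general be multiplied by less than $(1-1/e)^p$.
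\end{abstract}

\section{Introduction}

To judge an upper bound for a probability, one needs to know how much it gives away. Let $\Xn$ be the mean of $n$ i.i.d.\ random vectors or matrices, and let $\preceq$ be a partial order. The likelihood ratio (LR) method of Chen \cite[Theorems 2 and 4]{Chen}, developed further in \cite{Chen2}, compares the true distribution with another distribution $\Q$ and gives
\begin{equation}\label{LR}
\Pr\{\Xn\preceq z\}\le e^{n\rho}\,\Q\{\Xn\preceq z\}\le e^{n\rho},
\end{equation}
where $e^{n\rho}$ bounds the likelihood ratio on the event. For scalar exponential families, Chen keeps the last probability and bounds it by $\frac12$ plus a Berry--Esseen term \cite[Theorem 5]{Chen}. In the multivariate inequalities of that paper, including those for the matrix gamma distribution in the Loewner order \cite[Theorem 13]{Chen}, this factor is dropped. We ask how large the total loss in (\ref{LR}) can be, and what replaces the factor $\frac12$ for $p\times p$ matrices. The following results bear on these questions.

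\begin{description}
\item[Large deviation asymptotics:] For a fixed distribution and under regularity conditions, the loss is polynomial in $n$ \cite{Ney}. The constants depend on the distribution, the threshold and the dimension.

\item[Scalar lower bounds:] Jain and Pruitt \cite{JP} reversed the Chernoff bound for lower tails of subordinators and nondecreasing random walks. Particular distributions are treated in \cite{ZZ}. Near the mean there is Feige's inequality \cite{Feige}; see \cite{NW} for its sharp form.

\item[Matrix lower bounds at the mean:] The closest earlier result is due to Reis and Rothvoss \cite[Theorem 29]{RR}. For fixed positive semidefinite $p\times p$ matrices $A_i$ and independent uniform signs $\varepsilon_i$, they prove $\Pr\{\sum_i\varepsilon_iA_i\succeq0\}\ge e^{-2p}$, and they transfer this to other product distributions. Akbas and Sra \cite{AS} prove a small-ball bound $e^{-O(p)}$ for Gaussian matrices. For i.i.d.\ rank-one summands with finite support, the theorem of Marcus, Spielman and Srivastava \cite{MSS} shows that $\Xn\preceq(1+\sqrt{p/n})^2\,\E X$ has positive probability.

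\item[Upper bounds in the Loewner order:] Malekian and Ramdas \cite{MR} prove Markov and Chernoff inequalities for events $\{\Xn\succeq z\}$. Like the LR bound, their Markov bound equals $1$ at $z=\E X$.
\end{description}

None of these results compares the LR bound with the true probability at a general matrix threshold, uniformly in the distribution. One difficulty is that the Loewner order imposes a continuum of linear constraints in dimension $p(p+1)/2$. Another is that the event controls the likelihood ratio from one side only, and a lower bound needs the other side.

Our main result is a converse to (\ref{LR}) at every threshold. Write the bound from the best exponential tilt as $e^{-\I}$. For infinitely divisible positive semidefinite matrices, it can never be improved by a factor smaller than
\[
\exp\big(-2p-2\sqrt{2p\,\I}\big).
\]
Both terms in this exponent, with their constants, are asymptotically attained. For i.i.d.\ positive semidefinite summands with an arbitrary distribution, we prove a corresponding statement after a dilation, and the matrix gamma distribution shows that a dilation is needed.

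Upper tails behave in the opposite way. They admit no universal converse. For rank-one summands, however, the method-of-moments bound at a positive definite threshold can be improved for every distribution and sample size. The best universal factor lies between $(1-1/e)^p$ and $2e^{-p/160}$. We do not determine its exact exponential rate.

Several of our tools come from elsewhere. Bounding the measure of a set from below through a function of small energy supported on it is the Faber--Krahn principle, used in coding theory by Friedman and Tillich \cite{FT}. Lemma \ref{poisson}(I) is a Poisson counterpart of the theorem of Reis and Rothvoss, and we claim no priority for the constant $2$ at the mean. We use the entropy inequality of Wu \cite{Wu}, which was applied to decreasing functionals by Nourdin, Peccati and Yang \cite{NPY}. Saunderson \cite{Saunderson} used a barrier parameter in place of the matrix size in sparsification. The normalization in Appendix \ref{appD} is a variant of Lewis's position \cite{Lewis}.

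Section 2 states the lower bounds, and Section 3 shows that they are sharp. Section 4 treats upper tails. Section 5 returns to particular distributions studied in \cite{Chen}, and Section 6 concludes. The theorems are proved in the appendices.

We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product, which is $\tr(xy)$ for symmetric matrices. The identity matrix is $I_p$. For real $u$ we put $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$. The variables $X_1,X_2,\dots$ are i.i.d.\ copies of $X$, and $\Xn=\frac1n\sum_{i=1}^nX_i$.

\section{Lower Bounds for Order Relations}

\subsection{Cones and Test Functions}

Let $K\subset\R^d$ be a proper cone, that is, a closed convex cone which has nonempty interior and contains no line. Write $x\preceq y$ if $y-x\in K$, and let $K^*=\{\theta:\ip{\theta}{x}\ge0\text{ for all }x\in K\}$. We call a continuous function $F:\R^d\to[0,\infty)$ a {\it test function of degree $\nu$} for $K$ if it meets the following requirements.

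(i) $F$ is positive and differentiable on $\inte K$ and vanishes elsewhere.

(ii) $F(sx)=s^\nu F(x)$ for all $s>0$.

(iii) For all $x\in\R^d$ and $a\in K$, the function $s\mapsto F(x+sa)$ is convex on $\R$.

For $a\ne0$, the function in (iii) vanishes for large negative $s$. It is therefore nondecreasing. By continuity, it is enough to check (iii) for $a\in\inte K$. Since $F\ge0$, it is then enough to check convexity on the half-line where $x+sa\in\inte K$.

\begin{description}
\item[Loewner order, $\nu=p$:] Let $F(x)=\det x$ for positive definite $x$, and $F(x)=0$ otherwise. For positive definite $a$, we have $F(x+sa)=\det a\,\prod_j(s+\lambda_j)_+$, where the $\lambda_j$ are the eigenvalues of $a^{-1/2}xa^{-1/2}$. A product of nonnegative nondecreasing convex functions is convex, so (iii) holds.

\item[Any proper cone, $\nu=d$:] On $\inte K$, let $1/F(x)=\int_{K^*}e^{-\ip{x}{y}}dy$. This integral is smooth, is homogeneous of degree $-d$, and tends to infinity at the boundary \cite[Section I.3]{FK}. The second derivative of $F$ in a direction $a\in K$ is $F(x)[(\E U)^2-\operatorname{Var}U]$, where $U=\ip{a}{y}$ and $y$ has density $F(x)e^{-\ip{x}{y}}$ on $K^*$. The variable $U$ is nonnegative and log-concave, so $\operatorname{Var}U\le(\E U)^2$ \cite{BP}, and (iii) holds.

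\item[Cones with a barrier:] If $\Phi$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, then $e^{-\Phi}$, extended by zero, is a test function of degree $\nu$. Indeed, $D^2\Phi(x)[a,a]\le(D\Phi(x)[a])^2$ for $a\in K$ \cite[Section 2.3]{NN}. In particular, $\nu=2$ for the Lorentz cone in any dimension.
\end{description}

If $F$ has degree $\nu$, then $F(x)\,u_+$ is a test function of degree $\nu+1$ for $K\times[0,\infty)$.

\subsection{The Likelihood Ratio Bound}

Let $X$ take values in $K$. Define
\[
\psi(\theta)=\ln\E e^{-\ip{\theta}{X}}\quad(\theta\in K^*),\qquad
\I_X(z)=\sup_{\theta\in K^*}\big[-\ip{\theta}{z}-\psi(\theta)\big]\in[0,\infty].
\]
The {\it tilted distribution} with parameter $\theta$ has density $e^{-\ip{\theta}{x}-\psi(\theta)}$ with respect to the distribution of $X$. Using these distributions in (\ref{LR}) and optimizing gives
\begin{equation}\label{upper}
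\Pr\{\Xn\preceq z\}\le e^{-n\I_X(z)} .
\end{equation}

\subsection{Infinitely Divisible Distributions}

A random element $S$ of $K$ is infinitely divisible exactly when
\begin{equation}\label{LK}
\ln\E e^{-\ip{\theta}{S}}=-\ip{\theta}{x_0}-\int\big(1-e^{-\ip{\theta}{x}}\big)\Pi(dx),\qquad\theta\in K^*,
\end{equation}
for some $x_0\in K$ and some measure $\Pi$ on $K\setminus\{0\}$ with $\int\min\{|x|,1\}\,\Pi(dx)<\infty$ \cite{Skorohod}. Then $S$ is distributed as $x_0$ plus the sum of the points of a Poisson process with intensity $\Pi$.

\begin{theorem}\label{thmID}
Let $K$ be a proper cone with a test function of degree $\nu$, and let $S$ be an infinitely divisible random element of $K$. For every $z$,
\[
\exp\Big(-\big(\sqrt{\I_S(z)}+\sqrt{2\nu}\,\big)^2\Big)\;\le\;\Pr\{S\preceq z\}\;\le\;\exp\big(-\I_S(z)\big).
\]
\end{theorem}

The proof is in Appendix \ref{appA}.

\subsection{Sample Means}

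The next result needs no assumption on the distribution beyond its support.

\begin{theorem}\label{thmIID}
Let $K$ be a proper cone with a test function of degree $\nu$, and let $X$ be any random element of $K$. For $n\ge1$, put
\begin{equation}\label{deft}
t=\left(1+\frac{\sqrt{\nu+1}+\sqrt{\ln(4\nu+8)}}{\sqrt n}\right)^2 .
\end{equation}
For every $z$,
\[
\Pr\{\Xn\preceq tz\}\ge\exp\Big(-\big(\sqrt{t\,n\,\I_X(z)}+\sqrt{2\nu+5}\,\big)^2\Big).
\]
\end{theorem}

The proof is in Appendix \ref{appB}. Suppose that $\I_X$ is finite near $z$, and hence continuous at $z$. Applying the theorem at $z/t$ and letting $n\to\infty$ recovers the fact that no bound $e^{n\rho}$ valid for all $n$ is smaller than (\ref{upper}). So at such thresholds nothing is lost by considering only exponential tilts in \cite[Theorem 2]{Chen}.

\section{Sharpness of the Lower Bounds}

In this section, $K$ is the cone of positive semidefinite $p\times p$ matrices, $\nu=p$, and $t$ is given by (\ref{deft}). The extremal examples are Wishart matrices whose number of degrees of freedom is either a Poisson variable or fixed.

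\begin{theorem}\label{thmSharp}
Let $a\ge0$ and $\gamma\in(0,1)$. The following statements hold as $p\to\infty$.

(I): There are compound Poisson matrices $S_p$ with rank-one jumps in $K$, and positive definite thresholds $z_p$, such that
\[
\frac{\I_{S_p}(z_p)}{p}\to a^2,\qquad-\frac1p\ln\Pr\{S_p\preceq z_p\}\to(a+\sqrt2)^2 .
\]

(II): There are sample sizes $n$, random elements $X$ of $K$ and thresholds $z$, all depending on $p$, such that
\[
t\to1,\qquad\frac{n\,\I_X(z)}{p}\to a^2,\qquad-\frac1p\ln\Pr\{\Xn\preceq tz\}\to(a+\sqrt2)^2 .
\]

(III): Let $X=\xi\xi^\top$, where $\xi$ is standard Gaussian in $\R^p$, and let $p/n\to\gamma$. Then $\I_X(I_p)=0$ and $t\to(1+\sqrt\gamma)^2$. For each fixed $t'\in(0,(1+\sqrt\gamma)^2)$, there is $c>0$ such that $\Pr\{\Xn\preceq t'I_p\}\le e^{-cp^2}$ for all large $p$.
\end{theorem}

The proof is in Appendix \ref{appC}. By (I) and (II), the coefficient $2$ of $\nu$ in Theorems \ref{thmID} and \ref{thmIID} cannot be lowered, even if the limiting ratio of the LR exponent to $p$ is prescribed. By (III), the dilation of the threshold in Theorem \ref{thmIID} is asymptotically the least possible. We do not claim that the factor $t$ in front of $n\I_X(z)$ is optimal.

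\section{Upper Tails of Rank-One Sums}

Theorem \ref{thmID} has no analogue for upper tails. If $S$ is a Poisson variable with small mean $\lambda$, then $\Pr\{S\ge\lambda\}=1-e^{-\lambda}$, while the LR bound is $1$. For upper tails we therefore ask for an improvement that is valid for every distribution.

Let $X=\xi\xi^\top$, where $\xi$ is any random vector in $\R^p$. Let $\theta$ be a positive semidefinite matrix with $\E e^{\ip{\theta}{X}}<\infty$. Assume that
\begin{equation}\label{mom}
z=\frac{\E[Xe^{\ip{\theta}{X}}]}{\E e^{\ip{\theta}{X}}}\quad\text{is finite and positive definite.}
\end{equation}
This is the method-of-moments choice of \cite{Chen}. It gives $\Pr\{\Xn\succeq z\}\le\Lambda^n$, where $\Lambda=e^{-\ip{\theta}{z}}\,\E e^{\ip{\theta}{X}}$.

\begin{theorem}\label{thmUp}
(I): Under these assumptions, for every $n\ge1$,
\[
\Pr\{\Xn\succeq z\}\le2e^{-p/160}\,\Lambda^n .
\]

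(II): For every $p$ and every $q\in(0,1]$, there are choices of $\xi$ and $\theta$, depending on $n$ and satisfying these assumptions, such that as $n\to\infty$,
\[
\Lambda^n\to(qe^{1-q})^p,\qquad\frac{\Pr\{\Xn\succeq z\}}{\Lambda^n}\to\left(\frac{e^q-1}{eq}\right)^p\ge e^{-p}.
\]
In particular, the factor in (I) cannot be replaced by a number smaller than $(1-1/e)^p$.
\end{theorem}

The proof is in Appendix \ref{appD}. The factor in (I) is below $1$ for $p\ge111$. Unlike the scalar factor in \cite[Theorem 5]{Chen}, it involves neither a third moment nor the sample size.

The case $\theta=0$ says that a sample second moment matrix dominates its expectation with probability at most $2e^{-p/160}$, whenever that expectation is finite and nonsingular. Some restriction on the rank is necessary, as scalar multiples of $I_p$ show. The same statement is false for lower tails, since $\xi$ may vanish with probability close to $1$.

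\section{Particular Distributions}

If a tilted distribution has mean $z$, then by concavity its parameter attains the supremum defining $\I_X(z)$. The following lower-tail bounds of \cite{Chen} arise from such tilts, so our theorems apply to them as they stand.

\begin{description}
\item[Negative multinomial:] Let $(X_1,\dots,X_\kappa)$ be negative multinomial with probabilities $p_0,\dots,p_\kappa$, stopped at the $z_0$-th outcome of type $0$. Let $z_1,\dots,z_\kappa$ be positive integers, put $n=\sum_{i=0}^\kappa z_i$, and assume $z_i\le np_i$ for $i\ge1$. The bound of \cite[Corollary 2]{Chen} is $B=\prod_{i=0}^\kappa(np_i/z_i)^{z_i}$. The distribution is infinitely divisible, so Theorem \ref{thmID} gives
\[
B\exp\big(-2\kappa-2\sqrt{2\kappa\ln(1/B)}\,\big)\le\Pr\{X_i\le z_i,\ i=1,\dots,\kappa\}\le B .
\]

\item[Multinomial:] With $\kappa+1$ categories, Theorem \ref{thmIID} applies with $\nu=\kappa$ to the lower tail in \cite[Corollary 1]{Chen}. For positive thresholds, Theorem \ref{thmUp} applies with $p=\kappa$ to the upper tail, by taking $\xi$ to be a coordinate vector or zero.

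\item[Matrix gamma:] For shape $\alpha$, mean $\mu$ and positive definite $z\preceq\mu$, we have
\[
\I_X(z)=\alpha\big[\tr(\mu^{-1}z)-p-\ln\det(\mu^{-1}z)\big],
\]
and (\ref{upper}) is the lower-tail bound of \cite[Theorem 13]{Chen}. Theorem \ref{thmIID} is a converse to it with $\nu=p$. The mean $\Xn$ in Theorem \ref{thmSharp}(III) has a distribution of this family.
\end{description}

\section{Conclusion}

For infinitely divisible positive semidefinite matrices, the LR method determines the square root of the lower-tail exponent to within $\sqrt{2p}$, and this error is asymptotically attained. For general i.i.d.\ positive semidefinite summands, a corresponding statement holds after an explicit dilation. For upper tails of rank-one sums under (\ref{mom}), the best universal improvement is exponential in $p$. Its rate lies between $1/160$ and $\ln\frac{e}{e-1}\approx0.459$, and we leave the exact value open.

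\appendix

\section{Proof of Theorem \ref{thmID}}\label{appA}

We use two known facts. First, a Poisson variable with integer mean $m$ has median $m$ \cite{Choi}. Second, let $\eta$ be a Poisson process with intensity $\Pi$, and let $H=H(\eta)$ be positive and bounded. Write $H_x=H(\eta+\delta_x)$. Wu's inequality \cite[Theorem 1.1]{Wu} states that
\begin{equation}\label{wu}
\E[H\ln H]-\E H\,\ln\E H\le\E\int\Big(H_x\ln\frac{H_x}{H}-H_x+H\Big)\Pi(dx).
\end{equation}

\begin{lemma}\label{poisson}
Let $K$ have a test function of degree $\nu$. Let $Y_1,Y_2,\dots$ be i.i.d.\ integrable random elements of $K$, and let $N$ be an independent Poisson variable with mean $\lambda>0$. Let $w\in\inte K$ satisfy $w\succeq\lambda\E Y_1$, and put $G=\{\sum_{i=1}^NY_i\preceq w\}$.

(I): $\Pr\{G\}\ge e^{-2\nu}$.

(II): If $n\ge1$ and $\sqrt\lambda\ge\sqrt n+\sqrt\nu+\sqrt{\ln(4\nu+4)}$, then $\Pr\{G,\ N\ge n\}\ge e^{-2\nu-2}$.
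\end{lemma}

\begin{proof}
Put $T_k=\sum_{i=1}^kY_i$ and $f_k=F(w-T_k)$. Then $f_0=F(w)>0$ and $f_0\ge f_1\ge\dots\ge0$. Multiply $F$ by a constant so that $\E f_N^2=1$.

Suppose that $f_k>0$, and let $\ell$ be the derivative of $F$ at $w-T_k$. This linear functional is nonnegative on $K$, and $\ell(w-T_k)=\nu f_k$ by homogeneity. By (iii), $F(w-T_k\pm a)\ge f_k\pm\ell(a)$ for $a\in K$. Therefore
\begin{equation}\label{sub}
\lambda\,\E[f_{k+1}-f_k\mid Y_1,\dots,Y_k]+\sum_{i=1}^k\big[F(w-T_k+Y_i)-f_k\big]
\ge\ell(T_k-\lambda\E Y_1)\ge-\nu f_k .
\end{equation}
Let $\pi_k=\Pr\{N=k\}$, so that $\lambda\pi_k=(k+1)\pi_{k+1}$. Define
\[
u_k=\pi_k\E f_k^2,\qquad c_k=\lambda\pi_k\E[f_kf_{k+1}],\qquad c_{-1}=0 .
\]
Multiply (\ref{sub}) by $\pi_kf_k$ and take expectations. By exchangeability,
\begin{equation}\label{rec}
c_k+c_{k-1}\ge(\lambda+k-\nu)u_k,\qquad k\ge0 .
\end{equation}
Since $\sum_ku_k=1$, summing (\ref{rec}) gives
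\begin{equation}\label{energy}
\lambda\,\E(f_N-f_{N+1})^2=\sum_{k\ge0}\big[\lambda u_k-2c_k+(k+1)u_{k+1}\big]\le\nu .
\end{equation}
All the series converge because the $f_k$ are uniformly bounded.

For $0<r\le1$, we have $r^2\ln r^2-r^2+1\le2(1-r)^2$. Indeed, the right side minus the left side, divided by $r^2$, vanishes at $r=1$ and has derivative $-2(1-r)^2/r^3$. Apply (\ref{wu}) to $\eta=\sum_{i\le N}\delta_{Y_i}$ and $H=(f_N+\varepsilon)^2$. Since $H_x\le H$, the integrand is at most $2(\sqrt H-\sqrt{H_x})^2$. Using (\ref{energy}) and letting $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{ent}
\E[f_N^2\ln f_N^2]\le2\nu .
\end{equation}
Let $R$ be the probability measure with density $f_N^2$. It is concentrated on $G$, and (\ref{ent}) bounds its relative entropy. Jensen's inequality gives $\ln(1/\Pr\{G\})\le2\nu$, which is (I).

For (II), put $\tau=\sqrt\lambda-\sqrt\nu$. We claim that
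\begin{equation}\label{growth}
(k+1)u_{k+1}\ge\tau^2u_k>0\qquad\text{for integers }0\le k\le\tau^2 .
\end{equation}
We have $u_0>0$, and the Cauchy--Schwarz inequality gives $c_k^2\le\lambda u_k\,(k+1)u_{k+1}$. If (\ref{growth}) holds for $k-1$, then $u_k>0$ and $c_{k-1}\le\sqrt\lambda\,ku_k/\tau$. These two statements also hold for $k=0$. For $k\le\tau^2$, inequality (\ref{rec}) now yields
\[
c_k\ge\Big(\lambda-\nu-\frac{k\sqrt\nu}{\tau}\Big)u_k\ge(\lambda-\nu-\tau\sqrt\nu)u_k=\tau\sqrt\lambda\,u_k .
\]
Together with the bound on $c_k^2$, this proves (\ref{growth}) by induction.

Let $N'$ be Poisson with mean $\tau^2$, and let $M=\lfloor\tau^2\rfloor+1$. Then $n\le M$ and $\Pr\{N'\le M\}\ge\frac12$. By (\ref{growth}), the ratio $u_k/\Pr\{N'=k\}$ is nondecreasing for $0\le k\le M$. Since $u_k=R\{N=k\}$, it follows that
\[
R\{N<n\}\le\frac{R\{N<n\}}{R\{N\le M\}}\le\frac{\Pr\{N'<n\}}{\Pr\{N'\le M\}}\le2e^{-(\tau-\sqrt n)^2}\le\frac1{2\nu+2}.
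\]
Here we used $\Pr\{N'\le n\}\le s^{-n}e^{\tau^2(s-1)}$ with $s=\sqrt n/\tau$, and $-\ln s\le1/s-1$.

Let $A=G\cap\{N\ge n\}$. Relative entropy does not increase on passing to the partition $\{A,A^c\}$, so (\ref{ent}) gives $R\{A\}\ln(1/\Pr\{A\})\le2\nu+\ln2$. Since $R\{A\}\ge\frac{2\nu+1}{2\nu+2}$, statement (II) follows.
\end{proof}

\begin{lemma}\label{tilt}
Let $X$ take values in $K$, let $\I_X(z)<\infty$, and let $z'\in z+\inte K$. There is $\theta\in K^*$ whose tilted distribution $\Q$ has a finite mean $m\preceq z'$ and satisfies
\[
D:=\E_\Q L(X)\le\I_X(z),\qquad\text{where }L(x)=-\ip{\theta}{x}-\psi(\theta).
\]
\end{lemma}

\begin{proof}
The function $J(\theta)=-\ip{\theta}{z'}-\psi(\theta)$ is continuous on $K^*$. It satisfies $J(\theta)\le\I_X(z)-\ip{\theta}{z'-z}$, so it tends to $-\infty$ at infinity and attains its maximum at some $\theta$. For $\phi\in K^*$ and $s>0$, the inequality $J(\theta+s\phi)\le J(\theta)$ gives
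\[
\ip{\phi}{z'}\ge-\frac1s\ln\E_\Q e^{-s\ip{\phi}{X}}\ge\E_\Q\frac{1-e^{-s\ip{\phi}{X}}}{s}.
\]
Letting $s\downarrow0$, we get $\E_\Q\ip{\phi}{X}\le\ip{\phi}{z'}$. A choice of $\phi\in\inte K^*$ shows that $m$ is finite. Since $\phi$ is arbitrary, $m\preceq z'$. Finally, $s\mapsto J(s\theta)$ has derivative zero at $s=1$, so $\ip{\theta}{m}=\ip{\theta}{z'}$. Hence $D=J(\theta)\le\I_X(z)$.
\end{proof}

We turn to the theorem. The upper bound is (\ref{upper}) with $n=1$. For the lower bound, we may assume $\I_S(z)<\infty$. Fix $v\in\inte K$ and $\varepsilon>0$, and apply Lemma \ref{tilt} to $S$ with $z'=z+\varepsilon v$. Write $u=\ip{\theta}{x}\ge0$. By (\ref{LK}), under $\Q$ the element $S$ is infinitely divisible, with the same $x_0$ and with intensity $e^{-u}\Pi(dx)$.

Under $\Q$, let $S^{(j)}$ be the sum of the Poisson points of norm greater than $1/j$. Lemma \ref{poisson}(I) gives
\[
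\Q\{S^{(j)}-\E_\Q S^{(j)}-v/j\in-K\}\ge e^{-2\nu},
\]
and this is trivial if such points have intensity zero. Since $m$ is finite, $S^{(j)}-\E_\Q S^{(j)}\to S-m$ in $L^1(\Q)$. Since $K$ is closed, the event $E=\{S\preceq m\}$ satisfies $\Q\{E\}\ge e^{-2\nu}$.

Next, (\ref{LK}) gives
\[
D=\int(e^u-1-u)e^{-u}\,\Pi(dx)\ge\frac12\int u^2e^{-u}\,\Pi(dx).
\]
Consequently, for $s>0$,
\[
\ln\E_\Q e^{sL(S)}=sD+\int(e^{-su}-1+su)e^{-u}\,\Pi(dx)\le s(1+s)D .
\]
Since $\Pr\{E\}=\E_\Q[e^{-L(S)};E]$, H\"older's inequality yields
\[
e^{-2\nu}\le\Q\{E\}\le\Pr\{E\}^{s/(1+s)}\big(\E_\Q e^{sL(S)}\big)^{1/(1+s)}\le\Pr\{E\}^{s/(1+s)}e^{sD}.
\]
Thus $-\ln\Pr\{E\}\le D+2\nu+sD+2\nu/s$. The infimum of the right side over $s>0$ is $(\sqrt D+\sqrt{2\nu})^2$. We have $D\le\I_S(z)$ and $E\subset\{S\preceq z+\varepsilon v\}$. The last event decreases to $\{S\preceq z\}$ as $\varepsilon\downarrow0$, which proves the theorem. \qed

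\section{Proof of Theorem \ref{thmIID}}\label{appB}

For a general distribution, the upper tail of the log-likelihood ratio need not be sub-Gaussian with variance $2D$, so the preceding H\"older argument is unavailable. We control its positive part by making it one more coordinate of the cone.

Assume $\I_X(z)<\infty$, and fix $v\in\inte K$ and $\varepsilon>0$. Take $\Q$, $m$, $L$ and $D$ from Lemma \ref{tilt} with $z'=z+\varepsilon v$. Put $z''=z+2\varepsilon v$. Then $z''\succeq m$, and $z''\in\inte K$ because $z'\succeq m\succeq0$. Let $\lambda=tn$ and $b=2\nu+5$. Under both $\Pr$ and $\Q$, let $N$ be Poisson with mean $\lambda$ and independent of the i.i.d.\ sequence $(X_i)$. On events determined by $(N,X_1,\dots,X_N)$, the density of $\Pr$ with respect to $\Q$ is $\exp(-\sum_{i\le N}L(X_i))$.

Apply Lemma \ref{poisson}(II) under $\Q$ to the cone $K\times[0,\infty)$, with degree $\nu+1$ and
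\[
Y_i=\big(X_i,\,L_+(X_i)\big),\qquad w=\big(\lambda z'',\ \lambda\E_\Q L_++\varepsilon\big).
\]
The condition on $\lambda$ holds by (\ref{deft}). Hence the event
\[
A=\Big\{N\ge n,\quad\sum_{i\le N}X_i\preceq\lambda z'',\quad\sum_{i\le N}L_+(X_i)\le\lambda\E_\Q L_++\varepsilon\Big\}
\]
satisfies $\Q\{A\}\ge e^{-2\nu-4}=e^{1-b}$.

For the negative part, note that $\E_\Q e^{-L}=1$. Hence
\[
D=\E_\Q[e^{-L}-1+L]\ge\tfrac12\E_\Q L_-^2 ,
\]
because $e^{-l}-1+l\ge l_-^2/2$ for every real $l$. For $s>0$ it follows that
\[
\ln\E_\Q\exp\Big(s\lambda\E_\Q L_--s\sum_{i\le N}L_-(X_i)\Big)=\lambda\E_\Q[e^{-sL_-}-1+sL_-]\le s^2\lambda D .
\]
By Markov's inequality, the event
\[
B=\Big\{\sum_{i\le N}L_-(X_i)<\lambda\E_\Q L_--2\sqrt{b\lambda D}\Big\}
\]
satisfies $\Q\{B\}\le e^{-b}$. (If $D=0$, then $\Q\{B\}=0$.)

Thus $\Q\{A\setminus B\}\ge(e-1)e^{-b}\ge e^{-b}$. On $A\setminus B$ we have $\sum_{i\le N}L(X_i)\le\lambda D+2\sqrt{b\lambda D}+\varepsilon$. Changing the measure gives
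\[
\Pr\{A\}\ge\exp\big(-(\sqrt{\lambda D}+\sqrt b)^2-\varepsilon\big).
\]
On $A$ we have $n\Xn\preceq\sum_{i\le N}X_i\preceq\lambda z''$, so $\Xn\preceq t(z+2\varepsilon v)$. Using $D\le\I_X(z)$ and letting $\varepsilon\downarrow0$ finishes the proof. \qed

\section{Proof of Theorem \ref{thmSharp}}\label{appC}

Let $W$ be a symmetric $p\times p$ matrix with independent centered Gaussian entries on and above the diagonal, of variance $2$ on the diagonal and $1$ off it. Let $\Xi$ be a $p\times n$ matrix of independent standard Gaussian entries. The following estimates are standard, and we include the short argument.

\begin{lemma}\label{rigid}
Fix $\varepsilon\in(0,1)$, $\gamma\in(0,1)$ and $0<t'<(1+\sqrt\gamma)^2$, and let $p/n\to\gamma$. There is $c>0$ such that, for all large $p$,
\[
\Pr\{\lambda_{\max}(W)\le(2-\varepsilon)\sqrt p\}\le e^{-cp^2},\qquad\Pr\{\Xi\Xi^\top\preceq t'nI_p\}\le e^{-cp^2}.
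\]
\end{lemma}

\begin{proof}
Let $\lambda_j$ and $\sigma_j$ denote eigenvalues and singular values, and put
\[
h_1=\sum_{j=1}^p\big(\lambda_j(W)-(2-\varepsilon)\sqrt p\big)_+,\qquad h_2=\sum_{j=1}^p\big(\sigma_j(\Xi)-\sqrt{t'n}\big)_+ .
\]
By the Hoffman--Wielandt and Mirsky inequalities, both are $\sqrt{2p}$-Lipschitz functions of the underlying standard Gaussian variables. The semicircle and Marchenko--Pastur laws have right endpoints $2$ and $(1+\sqrt\gamma)^2$. Hence $\E h_i\ge c'p^{3/2}$ for some $c'>0$ and all large $p$. The two events are $\{h_1=0\}$ and $\{h_2=0\}$, and Gaussian concentration gives $\Pr\{h_i=0\}\le\exp(-(\E h_i)^2/(4p))$.
\end{proof}

Statement (III) follows from the second estimate. Here $\I_X(I_p)=0$ by Jensen's inequality, since $\E X=I_p$, and the limit of $t$ is read off from (\ref{deft}).

For (I), fix $p$ and put $s=a\sqrt{2p}$. For $\lambda>s^2$, let
\[
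S=\sum_{i=1}^N\xi_i\xi_i^\top,\qquad z=(\lambda-s\sqrt\lambda)I_p ,
\]
where the $\xi_i$ are independent standard Gaussian vectors and $N$ is an independent Poisson variable with mean $\lambda$. Jensen's inequality gives $\ln\E e^{-\ip{\theta}{S}}\ge\lambda(e^{-\tr\theta}-1)$. With $r=s/\sqrt\lambda$, it follows that
\[
\I_S(z)\le\lambda\sup_{u\ge0}\big[1-e^{-u}-(1-r)u\big]=\lambda\big[r+(1-r)\ln(1-r)\big].
\]
The right side tends to $s^2/2=a^2p$ as $\lambda\to\infty$.

The fourth moments of the coordinates of a standard Gaussian vector are $\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. By the central limit theorem, $(S-\lambda I_p)/\sqrt\lambda$ therefore converges in distribution to $gI_p+W$, where $g$ is standard Gaussian and independent of $W$. Thus
\[
\limsup_{\lambda\to\infty}\Pr\{S\preceq z\}\le q_p:=\Pr\{g+\lambda_{\max}(W)\le-s\}.
\]
Choose $\lambda$ so large that $\I_S(z)\le a^2p+1$ and $\Pr\{S\preceq z\}\le2q_p$. This defines $S_p$ and $z_p$. By Lemma \ref{rigid}, for each $\varepsilon\in(0,1)$ and all large $p$,
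\[
q_p\le\exp\Big(-\frac p2\big(a\sqrt2+2-\varepsilon\big)^2\Big)+e^{-cp^2}.
\]
Consequently $\liminf_p-\frac1p\ln\Pr\{S_p\preceq z_p\}\ge(a+\sqrt2)^2$. On the other hand, Theorem \ref{thmID} gives
\[
-\frac1p\ln\Pr\{S_p\preceq z_p\}\le\Big(\sqrt{\I_{S_p}(z_p)/p}+\sqrt2\Big)^2\le\Big(\sqrt{a^2+1/p}+\sqrt2\Big)^2 .
\]
These inequalities force both limits in (I).

For (II), write $S_p=X_1+\dots+X_n$ with i.i.d.\ compound Poisson summands, and put $z=z_p/n$. Then $n\I_X(z)=\I_{S_p}(z_p)$ and $\{\Xn\preceq tz\}=\{S_p\preceq tz_p\}$. As $n\to\infty$ with $p$ fixed, $t\downarrow1$, and this event decreases to $\{S_p\preceq z_p\}$, which has positive probability. Choose $n$ so large that $t\le1+1/p$ and $\Pr\{S_p\preceq tz_p\}\le2\Pr\{S_p\preceq z_p\}$. Then (II) follows from (I). \qed

\section{Proof of Theorem \ref{thmUp}}\label{appD}

We first treat Poisson sums at their mean.

\begin{lemma}\label{rankone}
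Let $\Pi$ be a finite measure on the positive semidefinite $p\times p$ matrices of rank at most one. Assume that $\mu=\int y\,\Pi(dy)$ is finite and positive definite. If $S$ is the sum of the points of a Poisson process with intensity $\Pi$, then $\Pr\{S\succeq\mu\}\le e^{-p/160}$.
\end{lemma}

\begin{proof}
Put $\beta=\ln\frac43$ and $c_0=\frac\beta6-\frac1{24}=0.00628\ldots>\frac1{160}$.

\medskip\noindent{\it Step 1: normalization.}
Let $\chi(u)=\int_0^u\min\{s,1\}\,ds$. On positive definite matrices $M$, consider
\[
J(M)=\int\chi(\tr(My))\,\Pi(dy)-\tfrac18\ln\det M .
\]
Since $\chi(u)\ge u-\frac12$, we have $J(M)\ge\tr(M\mu)-\frac18\ln\det M-C$ for a constant $C$. So $J$ has compact sublevel sets and attains its minimum. At a minimizer, differentiation gives $\int\min\{\tr(My),1\}\,y\,\Pi(dy)=\frac18M^{-1}$. The substitution $y\mapsto M^{1/2}yM^{1/2}$ preserves ranks and the event $\{S\succeq\mu\}$. We may therefore assume that
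\begin{equation}\label{pos}
V+U=\tfrac18I_p,\qquad\text{where}\quad V=\int_{\tr y\le1}(\tr y)\,y\,\Pi(dy),\quad U=\int_{\tr y>1}y\,\Pi(dy).
\end{equation}

\medskip\noindent{\it Step 2: removing the large points.}
Call a point $y$ large if $\tr y>1$, and small otherwise. The number of large points is Poisson with mean at most $\tr U\le p/8$. It exceeds $p/6$ with probability at most
\[
\exp\big(-\beta p/6+(e^\beta-1)p/8\big)=e^{-c_0p}.
\]
Condition on the large points, and suppose that there are at most $p/6$ of them. Let $P$ be the orthogonal projection onto their common kernel. Since they have rank one, $\tr(I_p-P)\le p/6$.

The small points form an independent Poisson process. Denote its intensity by $\Pi_0$ and its sum by $S_0$. Put
\[
Y=P(S_0-\mu)P,\qquad A=\{Y\succeq0\}.
\]
The event $\{S\succeq\mu\}$ implies $A$. We shall show, for each such fixed $P$, that $\Pr\{A\}\le e^{-c_0p}$. Assume $\Pr\{A\}>0$, write $\E_A$ for expectation conditional on $A$, and put
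\[
m=\E_A\tr Y\ge0,\qquad\delta=\tr(PU)\ge0 .
\]

\medskip\noindent{\it Step 3: the conditional trace is large.}
For positive semidefinite $Z$, let $h(Z)=I_p-(I_p+2Z)^{-1}$. Then $0\preceq h(Z)\preceq I_p$ and $h(Z)\preceq2Z$. On $A$, write $H=h(Y)$ and note that $H=PHP$. Write also $\tilde y=PyP$.

We apply the Mecke formula $\E\sum_{y\in\eta}\phi(y,\eta)=\int\E\phi(y,\eta+\delta_y)\,\Pi_0(dy)$ \cite[Chapter 4]{LP} to the process $\eta$ of small points. Take $\phi=\tr(\tilde yH)$ on $A$ and $\phi=0$ off $A$. This function is nonnegative, and adding a point preserves $A$. Therefore
\[
\E_A\tr(PS_0P\,H)\ge\int\E_A\tr\big(\tilde y\,h(Y+\tilde y)\big)\,\Pi_0(dy).
\]
Since $PS_0P=Y+PUP+\int\tilde y\,\Pi_0(dy)$ and $\tr(YH)\le\tr Y$ on $A$, we obtain
\begin{equation}\label{mecke}
m+\E_A\tr(UH)\ge\int\E_A\tr\big(\tilde y\,[h(Y+\tilde y)-h(Y)]\big)\,\Pi_0(dy).
\end{equation}
Let $r=\tr(\tilde y(I_p+2Y)^{-1})=\tr(y(P-H))$, so that $0\le r\le1$ for small $y$. Because $\tilde y$ has rank at most one, the Sherman--Morrison formula shows that the trace on the right of (\ref{mecke}) equals
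\[
\frac{2r^2}{1+2r}\ge\frac23r^2\ge\frac23\big[2r\tr y-(\tr y)^2\big].
\]
The integral of the last bracket with respect to $\Pi_0$ is $2\tr(V(P-H))-\tr V$. Hence
\[
\tfrac32m+\E_A\tr\big((\tfrac32U+2V)H\big)\ge\tr(VP)-\tr(V(I_p-P)).
\]
By (\ref{pos}), $\frac32U+2V\preceq\frac14I_p$. Also $\E_A\tr H\le2m$. So the left side is at most $2m$. By (\ref{pos}) again, the right side is at least
\[
\tfrac18\tr P-\delta-\tfrac18\tr(I_p-P)\ge\frac p{12}-\delta .
\]
Thus $2m+\delta\ge p/12$, and so $m+\delta\ge p/24$.

\medskip\noindent{\it Step 4: a large trace is unlikely.}
Let $T=\tr(P(S_0-\E S_0))=\tr Y+\delta$, so that $\E_AT\ge p/24$. For $0\le s\le1$, we have $e^{\beta s}-1-\beta s\le(\frac13-\beta)s^2$. Taking $s=\tr(Py)\le\tr y$ in the exponential formula for Poisson sums gives
\[
\ln\E e^{\beta T}\le(\tfrac13-\beta)\tr V\le(\tfrac13-\beta)\frac p8 .
\]
By Jensen's inequality, $\Pr\{A\}\,e^{\beta p/24}\le\E e^{\beta T}$. Therefore $\Pr\{A\}\le e^{-c_0p}$.

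Together with Step 2, this proves $\Pr\{S\succeq\mu\}\le2e^{-c_0p}$. A block diagonal matrix made of $k$ independent copies of $S$ satisfies the hypotheses of the lemma in dimension $kp$. Hence $\Pr\{S\succeq\mu\}^k\le2e^{-c_0kp}$. Taking $k$-th roots and letting $k\to\infty$ removes the factor $2$.
\end{proof}

To prove (I), let $\Q$ be the distribution with density $e^{\ip{\theta}{x}}/\E e^{\ip{\theta}{X}}$ with respect to that of $X$. Its mean is $z$. On $\{\Xn\succeq z\}$, the likelihood ratio of the sample is at most $\Lambda^n$, so
\[
\Pr\{\Xn\succeq z\}\le\Lambda^n\,\Q\{\Xn\succeq z\}.
\]
Let $N$ be an independent Poisson variable with mean $n$. Then $N\ge n$ with probability at least $\frac12$. Since the summands are positive semidefinite, Lemma \ref{rankone} gives
\[
\tfrac12\,\Q\{\Xn\succeq z\}\le\Q\Big\{\sum_{i=1}^NX_i\succeq nz\Big\}\le e^{-p/160}.
\]

To prove (II), let $n>p$. Let $\xi$ equal each of the $p$ coordinate vectors with probability $q/n$, and let it be zero otherwise. Take $\theta=uI_p$, where $e^u=\frac{n-pq}{q(n-p)}\ge1$. The tilted distribution gives probability $1/n$ to each coordinate vector. Thus $z=I_p/n$ and
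\[
\Lambda^n=q^p\Big(\frac{n-pq}{n-p}\Big)^{n-p}\to(qe^{1-q})^p .
\]
The event $\{\Xn\succeq z\}$ says that every coordinate vector occurs in the sample. The $p$ counts converge in distribution to independent Poisson variables with mean $q$, so the probability of this event tends to $(1-e^{-q})^p$. Dividing gives the stated limit, which equals $(1-1/e)^p$ at $q=1$. \qed

\begin{thebibliography}{99}

\bibitem{AS} E. Akbas and S. Sra, ``A proof of the matrix Spencer conjecture,'' arXiv:2608.28816, 2026.

\bibitem{BP} R. E. Barlow and F. Proschan, {\it Statistical Theory of Reliability and Life Testing}, Holt, Rinehart and Winston, 1975.

\bibitem{Chen} X. Chen, ``A likelihood ratio approach for probabilistic inequalities,'' arXiv:1308.4123, 2013.

\bibitem{Chen2} X. Chen, ``Concentration inequalities from likelihood ratio method,'' arXiv:1409.6276, 2014.

\bibitem{Choi} K. P. Choi, ``On the medians of gamma distributions and an equation of Ramanujan,'' {\it Proc. Amer. Math. Soc.}, vol. 121, pp. 245--251, 1994.

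\bibitem{FK} J. Faraut and A. Kor\'anyi, {\it Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{Feige} U. Feige, ``On sums of independent random variables with unbounded variance and estimating the average degree in a graph,'' {\it SIAM J. Comput.}, vol. 35, pp. 964--984, 2006.

\bibitem{FT} J. Friedman and J.-P. Tillich, ``Generalized Alon--Boppana theorems and error-correcting codes,'' {\it SIAM J. Discrete Math.}, vol. 19, pp. 700--718, 2005.

\bibitem{JP} N. C. Jain and W. E. Pruitt, ``Lower tail probability estimates for subordinators and nondecreasing random walks,'' {\it Ann. Probab.}, vol. 15, pp. 75--101, 1987.

\bibitem{LP} G. Last and M. Penrose, {\it Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{Lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' {\it Studia Math.}, vol. 63, pp. 207--212, 1978.

\bibitem{MR} R. Malekian and A. Ramdas, ``Matrix concentration: order versus anti-order,'' arXiv:2408.05998, 2024.

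\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, ``Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem,'' {\it Ann. of Math.}, vol. 182, pp. 327--350, 2015.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii, {\it Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{Ney} P. Ney, ``Dominating points and the asymptotics of large deviations for random walk on $\R^d$,'' {\it Ann. Probab.}, vol. 11, pp. 158--167, 1983.

\bibitem{NW} Z. Nie and J. Wei, ``On Feige's conjecture,'' arXiv:2607.24528, 2026.

\bibitem{NPY} I. Nourdin, G. Peccati and X. Yang, ``Restricted hypercontractivity on the Poisson space,'' arXiv:1904.08211, 2019.

\bibitem{RR} V. Reis and T. Rothvoss, ``Linear-size $\ell_1$ sparsifiers,'' arXiv:2606.28147, 2026.

\bibitem{Saunderson} J. Saunderson, ``Sparsification of sums with respect to convex cones,'' arXiv:2512.21812, 2025.

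\bibitem{Skorohod} A. V. Skorohod, {\it Random Processes with Independent Increments}, Kluwer, 1991.

\bibitem{Wu} L. Wu, ``A new modified logarithmic Sobolev inequality for Poisson point processes and several applications,'' {\it Probab. Theory Related Fields}, vol. 118, pp. 427--438, 2000.

\bibitem{ZZ} A. R. Zhang and Y. Zhou, ``On the non-asymptotic and sharp lower tail bounds of random variables,'' arXiv:1810.09006, 2018.

\end{thebibliography}

\end{document}
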